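Claude

*Autonomous unpublished manuscript*

Research Article

# Sharp Residual Exponents for the Perturbed Implicit Iteration of a Semialgebraic Nonexpansive Mapping

We determine how much the summable perturbations in the implicit scheme of Ceng, Ansari, Wong, and Yao can slow it down when the constraint set is the fixed point set of one semialgebraic nonexpansive mapping of $\mathbb R^d$. The mean of the first $n$ residuals is $O(n^{-3/4+\varepsilon})$ for every $\varepsilon>0$. Examples in $\mathbb R^3$ show that the exponent $3/4$ cannot be increased, even for the best iterate. If $d\ge3$ and the perturbation parameters are $O(n^{-p})$, then the optimal exponent is $(2p+1)/4$ for $1<p<3/2$, and finite length is guaranteed exactly when $p\ge3/2$. The upper bounds also hold for the inexact iteration of any semialgebraic averaged mapping with a fixed point.

## 1. Introduction

Let $T_1,\dots,T_N$ be nonexpansive self-maps of a real Hilbert space $H$ with common fixed point set $C$, and let $A:H\to H$ be $\alpha$-inverse-strongly monotone. The associated *hierarchical variational inequality* asks for $x^*\in C$ such that

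$$\langle Ax^*,x-x^*\rangle\ge0,\quad\forall x\in C.\tag{1.1}$$

Assume that a solution exists, and let $F:H\to H$ be $\kappa$-Lipschitz and $\eta$-strongly monotone. Extending the methods of Xu and Ori [1] and Zeng and Yao [2], Ceng, Ansari, Wong, and Yao [3] studied the scheme

$$x_n=\alpha_nx_{n-1}+(1-\alpha_n)\big[T_n\tilde x_n-\lambda_n\mu F(T_n\tilde x_n)\big],\qquad\tilde x_n=x_n-\beta_nAx_n.\tag{1.2}$$

The mappings are used cyclically, $0<\mu<2\eta/\kappa^2$, and

(i) $0<a\le\alpha_n\le b<1$;

(ii) $0<\beta_n\le\lambda_n<1$ and $\beta_n\le2\alpha$;

(iii) $\sum_n\lambda_n<\infty$.

They proved that $\{x_n\}$ converges weakly to a point of $C$, and that this point solves (1.1) if

$$\|x_n-T_n\tilde x_n\|=o(\beta_n).\tag{1.3}$$

Condition (1.3) makes the residuals summable. By (1.2), it therefore forces the length

$$L_n:=\sum_{j=1}^n\|x_j-x_{j-1}\|$$

to stay bounded. Without (1.3), the argument of [3] gives $\sum_j\|x_j-x_{j-1}\|^2<\infty$, and hence only $L_n=o(n^{1/2})$. It is natural to ask how much of this gap can be closed for regular data.

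The residual order $n^{-1/2}$ is classical for products of resolvents [4], and its exponent is optimal for averaged iterations in Hilbert space [5]. Liang, Fadili, and Peyré [6] and Bravo, Cominetti, and Pavez-Signé [7] obtained the same order for inexact Krasnosel'skii–Mann iterations with suitably decaying errors.

On the other hand, Borwein, Li, and Tam [8] proved polynomial convergence for semialgebraic averaged mappings; see [9, 10] for rates under related regularity conditions. Bargetz, Reich, and Zalas [11] showed that rates for the distance to the limit essentially survive summable perturbations. The exponent in [8] depends on the mapping and can be arbitrarily small, so it gives no uniform improvement of the residual exponent $1/2$. For minimization problems, the Łojasiewicz gradient inequality yields finite length [12], but a nonexpansive mapping need not come from an objective function.

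In this paper we find the optimal exponents when $H=\mathbb R^d$, $N=1$, and $T=T_1$ is semialgebraic. Under (i)–(iii), we prove that

$$L_n=O(n^{1/4+\varepsilon})\quad\text{for every }\varepsilon>0,\tag{1.4}$$

$$L_n=O(n^{(3-2p)/4})\quad\text{if }\lambda_n=O(n^{-p}),\ 1<p\le\tfrac32.\tag{1.5}$$

The same bounds hold for the sum of the first $n$ residuals. We construct examples in $\mathbb R^3$ showing that none of these exponents can be lowered. In particular, for every $p<3/2$, summable parameters $\lambda_n=O(n^{-p})$ can produce infinite length. For general $N$ and $N$-periodic $\alpha_n$, the upper bounds hold for the displacements over complete cycles.

Slow rotations are the usual source of lower bounds for averaged iterations [5]. In our examples the frequency of a rotation tends to zero along a cusp, and the scalar parameters $\lambda_n$ resonate with it. The upper bound shows that monotonicity limits this resonance in every dimension. Its proof uses averages of graph points, as in the transportation formula of [13], the Auerbach basis argument familiar from sensitivity sampling [14], and Glaeser's inequality for nonnegative functions [15]. We also compare with restarted exact orbits, as in [11].

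## 2. Preliminaries

A set is *semialgebraic* if it is a finite union of sets defined by finitely many polynomial equations and inequalities. A mapping is semialgebraic if its graph is. We write $a_n\asymp b_n$ if $a_n/b_n$ stays between two positive constants.

**Proposition 2.1** (see [16, 17]).

(a) *Sets defined by first-order formulas from semialgebraic sets are semialgebraic. A semialgebraic family of nonempty sets has a semialgebraic selection.*

(b) *For small $\delta>0$, a semialgebraic function of $\delta$ is a convergent Laurent series in $\delta^{1/j}$, for some integer $j\ge1$, with finitely many negative powers.*

(c) *If $f,g$ are continuous semialgebraic functions on a compact semialgebraic set and $g^{-1}(0)\subset f^{-1}(0)$, then $|f|\le K|g|^\theta$ for some $K,\theta>0$.*

**Proposition 2.2** (see [18, Theorem A]). *A semialgebraic nonexpansive mapping from a subset of $\mathbb R^d$ into $\mathbb R^d$ has a semialgebraic nonexpansive extension to $\mathbb R^d$.*

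We need two elementary consequences of finite dimensionality.

**Lemma 2.3.** *Let $Z_1,\dots,Z_m$ belong to a convex cone $\mathcal K\subset\mathbb R^j$ containing $0$, and let $S=\sum_iZ_i$. There are $\gamma_i\ge0$ such that $\sum_i\gamma_i\le j$ and $\gamma_iS-Z_i\in\mathcal K$ for every $i$.*

*Proof.* Give the span of the $Z_i$ the norm with unit ball $\{\sum_it_iZ_i:|t_i|\le1\}$, and let $\gamma_i$ be the norm of $Z_i$. Then $Z_i=\sum_kt_kZ_k$ with $|t_k|\le\gamma_i$, so $\gamma_iS-Z_i\in\mathcal K$.

The dual norm of a functional $f$ is $\sum_i|f(Z_i)|$. By Auerbach's lemma [19, Proposition 1.c.3], there is a basis of unit vectors whose coordinate functionals $f_k$ have norm one. Hence $\sum_i\gamma_i\le\sum_k\sum_i|f_k(Z_i)|\le j$. □

**Lemma 2.4.** *There is $\varepsilon_d\in(0,1)$ with the following property. If $v>0$ and $\psi:[h',h'']\to\mathbb R^d$ is continuous, with $\|\psi(h')\|\ge v/2$ and $\|\psi(h'')\|\le v/4$, then*

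$$|\langle\psi(h)-\psi(\ell),\psi(\ell)\rangle|\ge\varepsilon_dv^2\quad\text{for some }h<\ell.$$

*Proof.* Fix $1/4>s_0>\dots>s_d>1/16$, and choose $h_0<\dots<h_d$ with $\|\psi(h_i)\|^2=s_iv^2$. The Gram matrix of the $d+1$ vectors $\psi(h_i)/v$ is singular. The matrix $(\min\{s_i,s_j\})$ has the same diagonal and is nonsingular, being the Gram matrix of the indicator functions of the intervals $[0,s_i]$. Some off-diagonal entries of the two matrices therefore differ by at least a positive constant depending only on $d$. □

Let $T:\mathbb R^d\to\mathbb R^d$ be nonexpansive with a fixed point, and put $B=I-T$. Then

$$q(x,y):=\langle Bx-By,x-y\rangle\ge\tfrac12\|Bx-By\|^2.\tag{2.1}$$

We treat implicit and explicit steps together:

- **(I)** $R_k=U_k=(I+c_kB)^{-1}$, where $0<c_-\le c_k\le c_+$;
- **(E)** $R_k=I-cB$ and $U_k=I$, where $c_k=c_-=c_+=c\in(0,1)$.

In both cases $R_k=I-c_kBU_k$. Expanding the square and using (2.1), we obtain

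$$\|R_kx-R_ky\|^2+\nu\,q(U_kx,U_ky)\le\|x-y\|^2,\tag{2.2}$$

with $\nu=2c_-$ in case (I) and $\nu=2c(1-c)$ in case (E). Consider a sequence satisfying

$$x_k=R_kx_{k-1}+e_k,\qquad E_n:=\sum_{k>n}\|e_k\|<\infty.\tag{2.3}$$

An *exact orbit* is a sequence $\{y_k\}_{k\ge i}$ with $y_k=R_ky_{k-1}$. For such an orbit, put $u_k=U_ky_{k-1}$ and $g_k=Bu_k$. Thus $u_k\in\{y_{k-1},y_k\}$ and $y_{k-1}-y_k=c_kg_k$.

**Lemma 2.5.** *With this notation, the following hold.*

(a) *The sequence $\|g_k\|$ is nonincreasing.*

(b) *For $k\ge i$,*

$$\Big(\|x_k-y_k\|^2+\frac\nu2\sum_{j=i+1}^k\|BU_jx_{j-1}-g_j\|^2\Big)^{1/2}\le\|x_i-y_i\|+\sum_{j=i+1}^k\|e_j\|.$$

(c) *The sequence $\{x_n\}$ converges to some $x^*\in\operatorname{Fix}(T)$. If $T$ is semialgebraic and $E_n=O(n^{-s})$ for some $s>0$, then $\|x_n-x^*\|=O(n^{-s'})$ for some $s'>0$.*

*Proof.* In case (I), assertion (a) follows from $0\le q(y_k,y_{k+1})=c_{k+1}\langle g_k-g_{k+1},g_{k+1}\rangle$. In case (E), it follows from the nonexpansiveness of $I-cB$.

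By (2.1), (2.2), and the triangle inequality, the left side of (b) increases by at most $\|e_k\|$ at step $k$. This proves (b).

Apply (b) to a constant orbit $y\in\operatorname{Fix}(T)$. We get $BU_kx_{k-1}\to0$ and

$$\|x_k-y\|\le\|x_i-y\|+E_i,\quad k\ge i.\tag{2.4}$$

Since $x_k-U_kx_{k-1}\to0$, every cluster point is fixed, and (2.4) gives convergence.

For the rate, start an exact orbit at $y_i=x_i$, where $i=\lfloor n/2\rfloor$. By (2.1) and (2.2), $\sum_k\|g_k\|^2$ is bounded independently of $i$. Hence $\|g_n\|=O(n^{-1/2})$ by (a). Proposition 2.1(c) and part (b) give $d(x_n,\operatorname{Fix}(T))=O(n^{-\theta/2}+E_i)$ for some $\theta\in(0,1]$. Finally, (2.4) gives $\|x_n-x^*\|\le2d(x_n,\operatorname{Fix}(T))+E_n$. □

## 3. A Lower Bound and Matching Convergence Rates

The sequence (1.2) is well defined and bounded by [3, Section 3]. With $c_n=(1-\alpha_n)/\alpha_n$, it therefore satisfies

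$$x_n+c_n(x_n-T_nx_n)=x_{n-1}+O(\lambda_n).\tag{3.1}$$

For $N=1$, this is (2.3) in case (I), with $\|e_n\|=O(\lambda_n)$. Moreover, the quantities $\|x_n-x_{n-1}\|/c_n$, $\|x_n-Tx_n\|$, and $\|x_n-T\tilde x_n\|$ differ by $O(\lambda_n)$.

We begin with the examples. Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$.

**Theorem 3.1.** *Let $k,l$ be positive integers with $l/2\le k<l$. Take $N=1$, $A=0$, $F(x)=x-(1,0)$, $\mu=1$, and $\alpha_n=1/5$. There exist a semialgebraic nonexpansive mapping $T:\mathbb R^3\to\mathbb R^3$ with $T0=0$, an initial point, and summable parameters $\beta_n=\lambda_n\in(0,1)$ such that (1.2) satisfies*

$$\lambda_n\asymp n^{-(2k+l+1)/(2l)},\qquad\|x_n-Tx_n\|\asymp n^{-(k+l+1)/(2l)}.\tag{3.2}$$

*Proof.* Put $\delta=1/(3k)$ and $\zeta(z)=z^{2k}+iz^k$. On the cusp

$$\Omega=\{(w,z):0\le z\le\tfrac12,\ |w|\le\delta z^{l+1}\},$$

define $G(w,z)=(\zeta(z)w,\ z^{2l+1})$. For $x=(w,z)$ and $x'=(w',z')$ in $\Omega$ with $z'\le z$, set

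$$X=z^k|w-w'|,\qquad Y=z^l(z-z'),\qquad\Pi=(z^{2l+1}-z'^{\,2l+1})(z-z')\ge Y^2.$$

Since $|\zeta(z)-\zeta(z')|\le3kz^{k-1}(z-z')$, we have $|(\zeta(z)-\zeta(z'))w'|\le z^kY$. Consequently,

$$\langle Gx-Gx',x-x'\rangle\ge X^2-XY+\Pi\ge\tfrac12(X^2+\Pi),$$

$$\|Gx-Gx'\|^2\le(\sqrt2X+Y)^2+(2l+1)z^{2l}\Pi\le4(X^2+\Pi).$$

These inequalities show that $I-G/4$ is nonexpansive on $\Omega$. Let $T$ be its extension from Proposition 2.2. For $x_n\in\Omega$, equation (1.2) reads

$$(1+4\lambda_n)x_n+(1-\lambda_n)Gx_n=x_{n-1}+(4\lambda_n,0).\tag{3.3}$$

Start with $w_0=\varphi_0=0$ and a small $z_0>0$. Define $\lambda_n$, $z_n\in(0,z_{n-1})$, $P_n$, $w_n$, and $\varphi_n$ successively by

$$\begin{gathered}
4\lambda_n=\tfrac\delta6z_{n-1}^{2k+l+1}(2+\cos\varphi_{n-1}),\qquad
\big(1+4\lambda_n+(1-\lambda_n)z_n^{2l}\big)z_n=z_{n-1},\\
P_n=1+4\lambda_n+(1-\lambda_n)\zeta(z_n),\qquad
P_nw_n=w_{n-1}+4\lambda_n,\qquad\varphi_n=\varphi_{n-1}+\arg P_n.
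\end{gathered}\tag{3.4}$$

Since $2k\ge l$, we have $\lambda_n=O(z_{n-1}^{2l+1})$ and $z_{n-1}/z_n=1+O(z_{n-1}^{2l})$, with constants independent of $z_0$. Also $|P_n|\ge1+z_n^{2k}$. Thus $(w_{n-1},z_{n-1})\in\Omega$ implies

$$\frac{|w_n|}{\delta z_n^{l+1}}\le\Big(\frac{z_{n-1}}{z_n}\Big)^{l+1}\frac{1+z_{n-1}^{2k}/2}{1+z_n^{2k}}.$$

Because $k<l$, the right side is at most $1$ if $z_0$ is small enough. Hence all the points $x_n=(w_n,z_n)$ lie in $\Omega$. They satisfy (3.3), and the implicit step has a unique solution, so they form the sequence (1.2).

By (3.4), $z_n\to0$ and $z_{n-1}/z_n=1+(1+o(1))z_n^{2l}$. Therefore $z_n^{-2l}-z_{n-1}^{-2l}\to2l$, and

$$z_n\sim(2ln)^{-1/(2l)}.\tag{3.5}$$

This proves the first part of (3.2) and the summability of $\lambda_n$.

It remains to estimate $|w_n|$ from below. Put $\sigma_n=z_n^{2k}$, $f_n=z_n^{2k+l+1}$, and $W_n=w_ne^{i\varphi_n}$. Then

$$|P_n|=1+(\tfrac32+o(1))\sigma_n,\qquad\arg P_n=(1+o(1))z_n^k.$$

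Since $(2+\cos\varphi)e^{i\varphi}=\frac12+2e^{i\varphi}+\frac12e^{2i\varphi}$, we have

$$|P_n|W_n=W_{n-1}+\tfrac\delta6f_n\big(\tfrac12+2e^{i\varphi_{n-1}}+\tfrac12e^{2i\varphi_{n-1}}\big)+o(f_n).\tag{3.6}$$

To remove the oscillating terms, let $D_n=-iz_n^{k+l+1}(2e^{i\varphi_n}+\frac14e^{2i\varphi_n})$. Then

$$D_n-D_{n-1}=f_n\big(2e^{i\varphi_{n-1}}+\tfrac12e^{2i\varphi_{n-1}}\big)+o(f_n),\qquad(|P_n|-1)D_n=o(f_n).$$

The sequence $V_n=(W_n-\delta D_n/6)/z_n^{l+1}$ is bounded. From (3.6) and $z_{n-1}/z_n=1+o(\sigma_n)$, we get

$$V_n-\tfrac\delta{18}=(1-\tfrac32\sigma_n)\big(V_{n-1}-\tfrac\delta{18}\big)+o(\sigma_n).$$

By (3.5), $\sum_n\sigma_n=\infty$. Hence $V_n\to\delta/18$, and so $|w_n|\asymp z_n^{l+1}$. It follows that $\|x_n-Tx_n\|=\|Gx_n\|/4\asymp z_n^{k+l+1}$. □

**Corollary 3.2.** *Let $1\le p<3/2$ and $\varepsilon>0$. There is an instance of (1.2) in $\mathbb R^3$ satisfying (i)–(iii), with $N=1$, semialgebraic $T$, and $\lambda_n=O(n^{-p})$, such that $L_n\to\infty$ and, for some $c>0$,*

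$$\|x_n-Tx_n\|\ge c\,n^{-(2p+1)/4-\varepsilon},\quad\forall n\ge1.$$

*Proof.* Take $l$ large and $k=\lceil(p-\frac12)l\rceil$. Then $l/2\le k<l$, $(2k+l+1)/(2l)>p$, and

$$\frac{k+l+1}{2l}\le\min\Big\{1,\ \frac{2p+1}4+\frac1l\Big\}.$$

Apply Theorem 3.1 and (3.1). □

We now turn to the upper bound. Let $T$ be semialgebraic and nonexpansive on $\mathbb R^d$, with $T0=0$, and fix $D>0$. For $\|u\|\le D$, put

$$\hat u=(1,u,Bu,\langle Bu,u\rangle)\in\mathbb R^{2d+2}.$$

Let $\mathcal K_1$ be the convex hull of these vectors, and let $\mathcal K$ be the cone of their nonnegative combinations. Both sets are semialgebraic by Carathéodory's theorem, and $\mathcal K_1$ is bounded. Write $Z\preceq S$ if $S-Z\in\mathcal K$. For $Z=(\theta,u,g,\pi)$ and $Z'=(\theta',u',g',\pi')$, define

$$Q(Z,Z')=\theta'\pi+\theta\pi'-\langle g,u'\rangle-\langle g',u\rangle,\qquad\chi(Z)=\theta(\|g\|+|\pi|).$$

The form $Q$ is bilinear, and $Q(\hat u,\hat u')=q(u,u')$. Thus, on $\mathcal K\times\mathcal K$, it is nonnegative and nondecreasing in each argument with respect to $\preceq$. By (2.1) and Jensen's inequality,

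$$Q(Z,Z')\ge\tfrac12\|g-g'\|^2,\quad\forall Z,Z'\in\mathcal K_1.\tag{3.7}$$

The next lemma limits the size of a slow rotation. In it, $v/\rho$ plays the role of the frequency.

**Lemma 3.3.** *For each $\varepsilon>0$, there is $\delta>0$ with the following property. Let $Z^i=(1,u^i,g^i,\pi^i)\in\mathcal K_1$ for $1\le i\le4$, let $S\in\mathcal K$, and let $v,\rho,\bar q>0$. Suppose that*

$$Z^i\preceq S,\qquad\|g^i\|\le v\le\delta\rho,\qquad\|u^i-u^j\|\le\rho\quad\text{for all }i,j,$$

*and that $Q(Z^i,Z^j)\le\bar q$ for $i\le2<j$. If $|\langle g^1-g^2,u^3-u^4\rangle|\ge\varepsilon v\rho$, then*

$$\bar q\,\chi(S)>\delta v^2\rho^2.$$

*Proof.* Otherwise, for some $\varepsilon$, there is a counterexample for every $\delta>0$. By Proposition 2.1, we may select these counterexamples semialgebraically and substitute $\delta=s^J$ so that all their coordinates are convergent Laurent series in $s$. The bounded curves $Z^i(s)$ are then analytic at $0$. Put $\omega=\delta v^2\rho^2/\bar q$, so that $\chi(S)\le\omega$.

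Every nonnegative semialgebraic function $h$ satisfies $h(\tau s)=O(h(s))$ as $s\downarrow0$, uniformly for $\tau\in[1/2,2]$. Apply this to both factors of $\chi(S(s))$, and note that $\|u\|\le D\theta$ on $\mathcal K$. For $i\le2<j$, we obtain

$$0\le f_{ij}(s,\tau):=Q(Z^i(s),Z^j(\tau s))\le Q(S(s),S(\tau s))=O(\omega(s)).$$

Expand $f_{ij}$ in powers of $s$. Its coefficients are polynomials in $\tau$, and those of order lower than the order of $\omega$ must vanish. Thus $f=f_{ij}/\omega$ is analytic near $\{0\}\times[1/2,2]$. In particular, for some $K$ and all small $s>0$, we have $0\le f\le K$ and

$$0\le f(s,1)+t\,\partial_\tau f(s,1)+Kt^2,\quad|t|\le\tfrac12.$$

Optimizing in $t$ gives $|\partial_\tau f(s,1)|=O(\sqrt{f(s,1)})$. Also $f(s,1)\le\sqrt{Kf(s,1)}$. Since $f_{ij}(s,1)\le\bar q$, it follows that

$$|f_{ij}(s,1)|+|\partial_\tau f_{ij}(s,1)|=O(\sqrt{\bar q\omega})=o(v\rho).\tag{3.8}$$

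Now consider

$$\begin{aligned}\Phi&:=f_{14}+f_{23}-f_{13}-f_{24}\\
&=\langle(g^1-g^2)(s),(u^3-u^4)(\tau s)\rangle+\langle(u^1-u^2)(s),(g^3-g^4)(\tau s)\rangle.\end{aligned}$$

Let $m_\rho$ and $m_v$ be the orders of $\rho$ and $v$ at $0$. Since $v/\rho\to0$, we have $m_v>m_\rho$. The quotients $(g^i-g^j)/v$ and $(u^i-u^j)/\rho$ are bounded, hence analytic at $0$. Therefore

$$\frac{\Phi(s,\tau)}{v(s)\rho(s)}\longrightarrow X\tau^{m_\rho}+Y\tau^{m_v}\quad\text{as }s\downarrow0,$$

together with the derivative in $\tau$, for constants $X,Y$ with $|X|\ge\varepsilon$. By (3.8), $X+Y=0$ and $m_\rho X+m_vY=0$. Hence $X=0$, a contradiction. □

Below, $n\ge2$, and $X\lesssim Y$ means $X\le K(\log 2n)^KY$, where $K$ depends only on $T$, $D$, $c_-$, and $c_+$.

**Lemma 3.4.** *Let $y_0,\dots,y_m$, with $1\le m\le n$, be a segment of an exact orbit in $\{\|u\|\le D\}$, and let $\Delta$ be its diameter. Suppose that $S\in\mathcal K$ and $\hat u_k\preceq\gamma_kS$ with $\gamma_k\ge0$ for $1\le k\le m$. Put $\gamma=\sum_k\gamma_k$. Then*

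$$m\|g_m\|\lesssim\Delta+\gamma\sqrt{\chi(S)/m}+mn^{-2}.\tag{3.9}$$

*Proof.* We may assume $\|g_m\|\ge n^{-2}$. The nonincreasing numbers $\|g_k\|\le2D$ then occupy $O(\log n)$ dyadic ranges. Restrict the orbit to the longest run of indices in one range, and let $v$ be the first value of $\|g_k\|$ on this run. Then $v\ge\|g_m\|$, $\Delta\ge c_-v$, and $v/2\le\|g_k\|\le v$ on the run.

Give step $k$ the duration $c_k$. The run now occupies a time interval $[0,\Theta]$, with $m\lesssim\Theta\le c_+n$. Let $y(t)$ be its linear interpolation. During step $k$, put $g(t)=g_k$, $Z(t)=\hat u_k$, and $\gamma(t)=\gamma_k$. Thus $y'=-g$. It suffices to show that

$$v\Theta\lesssim\Delta+\gamma\sqrt{\chi(S)/\Theta}.\tag{3.10}$$

Put $h_*=4\Delta/v$. If $\Theta\le4h_*$, then (3.10) is clear, so assume $\Theta>4h_*$.

We first claim that

$$\int_0^{\Theta-h}Q(Z(t),Z(t+h))\,dt\lesssim v^2(1+h)^2,\quad0\le h\le\Theta/2.\tag{3.11}$$

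In case (I), write $g=g(t)$ and $\bar g=g(t+h)$, and let $\sigma,\bar\sigma\in[0,c_+]$ be the times remaining in the two current steps. Then

$$-\frac12\frac d{dt}\|y(t)-y(t+h)\|^2=Q(Z(t),Z(t+h))+\frac{\sigma+\bar\sigma}2\|g-\bar g\|^2+\frac{\sigma-\bar\sigma}2(\|g\|^2-\|\bar g\|^2).$$

The function $\|g\|^2-\|\bar g\|^2$ is nonnegative and has integral at most $hv^2$. Since $\|y(0)-y(h)\|\le hv$, integration gives (3.11). In case (E), summing (2.2) along the run gives $\sum_kq(u_k,u_{k+j})\le(cjv)^2/\nu$. Only the lags $j=\lfloor h/c\rfloor$ and $j=\lceil h/c\rceil$ occur in (3.11), so the claim follows again.

Next we choose a time that is good at all scales. Let $\bar Z_h(t)$ and $\bar\gamma_h(t)$ be the means of $Z(\cdot)$ and $\gamma(\cdot)$ on $[t,t+h]$. For $c_-/2\le h\le\ell\le2h_*$, Fubini's theorem and (3.11) give

$$\int_0^{\Theta/2}\left(\frac{Q(\bar Z_h(t),\bar Z_\ell(t))}{v^2\ell^2}+\frac{\bar\gamma_h(t)}\gamma\right)dt\lesssim1.$$

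Sum this over the $O(\log^2n)$ pairs $h\le\ell$ in this range that are of the form $2^jc_-/2$. The first halves of the steps cover at least half of $[0,\Theta/2]$. Hence the summed integrand is $\lesssim1/\Theta$ at some $t$ in the first half of a step. Fix this $t$. Since $\bar Z_h\preceq2\bar Z_{h'}$ for $h\le h'\le2h$, rounding the scales upward yields

$$Q(\bar Z_h,\bar Z_\ell)\lesssim\frac{v^2\ell^2}\Theta,\qquad\bar Z_h\preceq\Gamma S,\qquad\text{where }\Gamma\lesssim\frac\gamma\Theta,\tag{3.12}$$

for all $c_-/2\le h\le\ell\le h_*$.

The $g$-coordinate of $\bar Z_h$ is $\psi(h)=(y(t)-y(t+h))/h$. Our choices give $\|\psi(c_-/2)\|\ge v/2$ and $\|\psi(h_*)\|\le v/4$. By Lemma 2.4, there are $h<\ell$ in $[c_-/2,h_*]$ such that

$$|\langle\psi(h)-\psi(\ell),\psi(\ell)\rangle|\ge\varepsilon_dv^2.\tag{3.13}$$

In particular, $\|\psi(h)-\psi(\ell)\|\ge\varepsilon_dv$. Together with (3.7) and (3.12), this gives $\Theta\lesssim\ell^2$.

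Put $\xi=\varepsilon_d/16$, and take $\delta$ from Lemma 3.3 for $\varepsilon=\varepsilon_d/4$. If $\ell\le\max\{c_+/\xi,1/\delta\}$, then $v\Theta\lesssim v\lesssim\Delta$, and (3.10) holds. Otherwise, let $Z^1,Z^2,Z^3,Z^4$ be the means of $Z(\cdot)$ on

$$[t,t+h],\qquad[t,t+\ell],\qquad[t,t+\xi\ell],\qquad[t+(1-\xi)\ell,t+\ell].$$

Since $Z^3,Z^4\preceq\xi^{-1}Z^2$, (3.12) shows that $Z^i\preceq\xi^{-1}\Gamma S$ for all $i$, and that $Q(Z^i,Z^j)\lesssim v^2\ell^2/\Theta$ for $i\le2<j$.

The $u$-coordinate of $Z(\cdot)$ stays within $c_+v\le\xi\ell v$ of the $v$-Lipschitz curve $y(\cdot)$. Consequently,

$$\|u^i-u^j\|\le\rho:=2v\ell,\qquad\|u^3-u^4-\ell\psi(\ell)\|\le4\xi v\ell.$$

By (3.13), $|\langle g^1-g^2,u^3-u^4\rangle|\ge(\varepsilon_d-8\xi)v^2\ell=\varepsilon_dv\rho/4$. Also $v\le\delta\rho$. Since $\chi$ is homogeneous of degree two, Lemma 3.3 gives

$$v^4\ell^2\lesssim\frac{v^2\ell^2}\Theta\cdot\frac{\gamma^2}{\Theta^2}\,\chi(S).$$

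This implies (3.10). □

We can now match the lower bound in every dimension.

**Theorem 3.5.** *Let $T:\mathbb R^d\to\mathbb R^d$ be semialgebraic and nonexpansive with a fixed point, and let $\{x_n\}$ satisfy (2.3) in case (I) or (E).*

(a) *There is $K$ such that $L_n=O(n^{1/4}(\log n)^K)$.*

(b) *If $E_n=O(n^{1-p})$ with $1<p\le3/2$, then $L_n=O(n^{(3-2p)/4})$.*

*Proof.* By Lemma 2.5(c), we may translate the limit to $0$. Put $r_n=\|x_n\|+E_n+1/n$ and $D=\sup_nr_n$. Fix a power of two $n\ge2$ with $E_n\le1$, and write $r=r_n$ and $E=E_n$. We shall prove that

$$L_{6n}-L_{3n}\lesssim r^{1/2}+(nr)^{1/4}E^{1/2}.\tag{3.14}$$

Let $m\le n$ be a power of two. Partition either $(n,6n]$ or $(2n,6n]$ into consecutive windows of $m$ integers. For a window $W=(i,i+m]$, let $y^W$ be the exact orbit with $y_i^W=x_i$, and put

$$v_W=\|g^W_{i+m}\|,\qquad\Delta_W=\operatorname{diam}\{y_i^W,\dots,y_{i+m}^W\},\qquad e(W)=\sum_{k\in W}\|e_k\|.$$

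Denote the next window of the same length by $W^+$. By (2.4), all these orbits lie in the ball of radius $r$ about $0$.

Consider $S=\sum_W\sum_{k\in W}c_k\hat u_k^W$. Its first coordinate is at most $5c_+n$. On each window, by the definition of $g_k$ and by (2.2),

$$\sum_{k\in W}c_kg_k^W=x_i-y^W_{i+m},\qquad0\le\nu\sum_{k\in W}q(u_k^W,0)\le\|x_i\|^2-\|y^W_{i+m}\|^2.$$

Since $\|y^W_{i+m}-x_{i+m}\|\le e(W)$, these expressions telescope up to the errors. The $g$-coordinate of $S$ thus has norm at most $2r+E$, and its last coordinate lies in $[0,(c_+/\nu)(r^2+2rE)]$. Hence $\chi(S)\lesssim nr$.

By Lemma 2.3, $\hat u_k^W\preceq\gamma_kS$, where the sum of the $\gamma_k$ over all windows is at most $(2d+2)/c_-$. Summing (3.9) over the windows, and absorbing its last term by means of $r\ge1/n$, we obtain

$$m\sum_Wv_W\lesssim\sum_W\Delta_W+\sqrt{rn/m}.\tag{3.15}$$

We apply this at two scales. Given $m$, choose a power of two $M\in[m,n]$ within a factor of two of $\sqrt{mn}$. Partition $(n,6n]$ into long windows $J$ of length $M$, and partition $(2n,6n]$ into short windows $W$ of length $m$. For the long windows, (3.15) and $\Delta_J\le2r$ give

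$$M\sum_Jv_J\lesssim rn/M+\sqrt{rn/M}\lesssim\sqrt{rn/m}.$$

Each short window $W$ lies in $J^+$ for some long window $J$. At the start of $W$, the orbits $y^W$ and $y^J$ are within $e(J)+e(J^+)$ of each other, and they remain so by nonexpansiveness. Lemma 2.5(a) therefore gives

$$\Delta_W\le c_+mv_J+2e(J)+2e(J^+).$$

Since $E\le r\le D$, it follows that

$$\sum_W\Delta_W\le c_+M\sum_Jv_J+4(M/m)E\lesssim\sqrt{rn/m}.$$

Now (3.15) for the short windows yields $m\sum_Wv_W\lesssim\sqrt{rn/m}$.

By Lemma 2.5(a), (b) and the Cauchy–Schwarz inequality,

$$\sum_{k\in W^+}\|BU_kx_{k-1}\|\le mv_W+\sqrt{2m/\nu}\,\big(e(W)+e(W^+)\big).$$

The windows $W^+$ cover $(3n,6n]$, and $\|x_k-x_{k-1}\|\le c_+\|BU_kx_{k-1}\|+\|e_k\|$. Thus

$$L_{6n}-L_{3n}\lesssim\sqrt{rn/m}+\sqrt m\,E.$$

Take $m$ to be the largest power of two not exceeding $\min\{n,\sqrt{rn}/E\}$, with $m=n$ if $E=0$. This minimum is at least $1$, and we obtain (3.14).

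Summing (3.14) over powers of two proves (a). Under the assumption of (b), Lemma 2.5(c) gives $r_n=O(n^{-s})$ for some $s>0$. This factor absorbs the logarithms, so

$$L_{6n}-L_{3n}=O\big(n^{(3-2p)/4-s/8}\big).\tag{3.16}$$

Summation proves (b), including the case $p=3/2$. □

**Corollary 3.6.** *Consider (1.2) under (i)–(iii), with $H=\mathbb R^d$ and semialgebraic $T_1,\dots,T_N$.*

(a) *If $N=1$, then (1.4) and (1.5) hold both for $L_n$ and for $\sum_{j\le n}\|x_j-Tx_j\|$. For each $d\ge3$, neither the exponent $1/4$ nor, for $1<p<3/2$, the exponent $(3-2p)/4$ can be lowered over this class.*

(b) *If $N=1$, $d\ge3$, and $p>1$, then $\lambda_n=O(n^{-p})$ guarantees finite length for all such data if and only if $p\ge3/2$.*

(c) *For any $N$, if $\alpha_{n+N}=\alpha_n$ for all $n$, then the bounds (1.4) and (1.5) hold for $\sum_{j\le n}\|x_{jN}-x_{(j-1)N}\|$.*

*Proof.* The upper bounds in (a) and (b) follow from (3.1) and Theorem 3.5. The lower bounds follow from (3.1) and Corollary 3.2. For $d>3$, extend $T$ and $F$ by the identity in the additional coordinates, and start these coordinates at zero.

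For (c), let $J_i=(I+c_i(I-T_i))^{-1}$ and $R=J_N\cdots J_1$. A finite composition of firmly nonexpansive mappings is averaged [20, Chapter 4]. Thus $R=I-c(I-T)$ for some $c\in(0,1)$ and some nonexpansive $T$, which is semialgebraic and has a fixed point. By (3.1),

$$\|x_{jN}-Rx_{(j-1)N}\|=O\Big(\sum_{(j-1)N<n\le jN}\lambda_n\Big).$$

Apply Theorem 3.5 in case (E). □

*Remark 3.7.* Case (E) includes the inexact proximal point algorithm [21] with constant step for any semialgebraic maximal monotone operator with a zero. The exponents are optimal there too for $d\ge3$, since Theorem 3.1 uses constant steps. The mapping in Corollary 3.2 depends on $\varepsilon$, and (3.16) shows that this is unavoidable for $1<p<3/2$. We have not determined the optimal exponents for $d=2$, or whether the logarithm in Theorem 3.5(a) can be removed.

## References

[1] H.-K. Xu and R. G. Ori, "An implicit iteration process for nonexpansive mappings," *Numerical Functional Analysis and Optimization*, vol. 22, pp. 767–773, 2001.

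[2] L.-C. Zeng and J.-C. Yao, "Implicit iteration scheme with perturbed mapping for common fixed points of a finite family of nonexpansive mappings," *Nonlinear Analysis*, vol. 64, pp. 2507–2515, 2006.

[3] L.-C. Ceng, Q. H. Ansari, N.-C. Wong, and J.-C. Yao, "Implicit iterative method for hierarchical variational inequalities," *Journal of Applied Mathematics*, vol. 2012, Article ID 472935, 2012.

[4] H. Brézis and P.-L. Lions, "Produits infinis de résolvantes," *Israel Journal of Mathematics*, vol. 29, pp. 329–345, 1978.

[5] D. Davis and W. Yin, "Convergence rate analysis of several splitting schemes," arXiv:1406.4834.

[6] J. Liang, J. Fadili, and G. Peyré, "Convergence rates with inexact non-expansive operators," *Mathematical Programming*, vol. 159, pp. 403–434, 2016.

[7] M. Bravo, R. Cominetti, and M. Pavez-Signé, "Rates of convergence for inexact Krasnosel'skii–Mann iterations in Banach spaces," *Mathematical Programming*, vol. 175, pp. 241–262, 2019.

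[8] J. M. Borwein, G. Li, and M. K. Tam, "Convergence rate analysis for averaged fixed point iterations in the presence of Hölder regularity," arXiv:1510.06823.

[9] T. Liu and B. F. Lourenço, "Concrete convergence rates for common fixed point problems under Karamata regularity," arXiv:2407.13234.

[10] Z. Jia, Y. Shehu, and Y. Yao, "Anderson acceleration of the proximal point method: the exact adaptive minimax, a spectral phase transition, and optimal safeguarding," arXiv:2607.24643.

[11] C. Bargetz, S. Reich, and R. Zalas, "Convergence properties of dynamic string averaging projection methods in the presence of perturbations," arXiv:1703.07803.

[12] H. Attouch and J. Bolte, "On the convergence of the proximal algorithm for nonsmooth functions involving analytic features," *Mathematical Programming*, vol. 116, pp. 5–16, 2009.

[13] R. S. Burachik, C. A. Sagastizábal, and B. F. Svaiter, "ε-enlargements of maximal monotone operators: theory and applications," in *Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods*, Kluwer, 1999.

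[14] M. Langberg and L. J. Schulman, "Universal ε-approximators for integrals," in *Proceedings of the 21st ACM-SIAM Symposium on Discrete Algorithms*, 2010.

[15] G. Glaeser, "Racine carrée d'une fonction différentiable," *Annales de l'Institut Fourier*, vol. 13, pp. 203–210, 1963.

[16] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.

[17] L. van den Dries and C. Miller, "Geometric categories and o-minimal structures," *Duke Mathematical Journal*, vol. 84, pp. 497–540, 1996.

[18] M. Aschenbrenner and A. Fischer, "Definable versions of theorems by Kirszbraun and Helly," *Proceedings of the London Mathematical Society*, vol. 102, pp. 468–502, 2011.

[19] J. Lindenstrauss and L. Tzafriri, *Classical Banach Spaces I*, Springer, 1977.

[20] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd edition, Springer, 2017.

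[21] R. T. Rockafellar, "Monotone operators and the proximal point algorithm," *SIAM Journal on Control and Optimization*, vol. 14, pp. 877–898, 1976.
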